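\documentclass[12pt]{article}
\usepackage{amsmath}

\begin{document}
\title{An elementary proof of the gap in a constrained circular unitary ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The circular unitary ensemble with weight $(1-\cos\theta)^{N/\lambda}$ was proposed by Muttalib and Ismail as a model of localization. We give a short proof of their limiting density and of the gap in the spectrum, for all $\lambda>0$. A first order differential equation fixes the shape of the two-level kernel, and the identity $K^2=K$ fixes its height, which is the density. The same step shows that away from the edges of the spectrum the correlations tend to those of the Wigner ensemble, uniformly in $\lambda$. The crossover towards Poisson statistics that was reported together with the gap therefore does not occur there.
\end{abstract}
\newpage

Dyson's circular ensembles are the standard models for the eigenphases of scattering and Floquet matrices of chaotic systems \cite{Mehta}. Their density is uniform and their spectrum is rigid: the variance of the number of levels in an arc grows only as the logarithm of the mean. For independent levels, as expected in a localized system, the growth is linear.

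To interpolate between these cases, Muttalib and Ismail \cite{MI} imposed a one-parameter constraint on the eigenvalues. Using $q$-orthogonal polynomials and a Coulomb gas approximation, they found a gap in the spectrum and an explicit density outside it. They also argued that the number variance acquires a linear term. Their model is now known as a circular Jacobi ensemble. Bourgade, Nikeghbali and Rouault \cite{BNR} proved weak convergence to the density for all symmetry parameters, by means of a matrix model with independent deformed Verblunsky coefficients. The density can also be read off from the leading terms of a third order differential equation \cite{FR}. Liu \cite{Liu} obtained the bulk correlations for even symmetry parameters from Jack polynomials and the asymptotics of multiple integrals. For the classical ensembles on the line, Bornemann \cite{Bornemann} gave a short route to the sine kernel through convergence of operators, but it leaves pointwise convergence, and with it the density, as a separate condition.

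In this paper we obtain the density, the gap and the bulk correlations together, from the textbook properties of a single Gegenbauer polynomial. No integral equation, saddle point, turning point analysis or asymptotic formula for special functions is needed. The density and the gap of ref.~\cite{MI} are confirmed. Its linear term in the number variance is incorrect, as is implicit in \cite{Liu}, and we prove the correct formula in its place. The limit laws are thus known, and our contribution is the proof. Its starting point is a trigonometric form of the kernel and differential system used by Witte and Forrester \cite{WF}. We then use a Pr\"ufer variable \cite{Prufer} in the bulk and a monotonicity argument of Sonin type \cite{Szego} in the gap. The reproducing identity has been used to identify limiting kernels by Pastur and Shcherbina \cite{PS} and by Lubinsky \cite{Lubinsky}. Here it serves to compute the density.

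As in ref.~\cite{MI}, we consider the unitary symmetry class, with joint distribution
\begin{equation}\label{model}
P(\theta_1,\dots,\theta_N)\propto\prod_{m<n}|e^{i\theta_m}-e^{i\theta_n}|^2\prod_m(1-\cos\theta_m)^{N/\lambda},
\end{equation}
where $0<\theta_m<2\pi$, $N\ge2$ and $\lambda>0$. The two-parameter $q$-deformation through which this model was reached in \cite{MI} will not be needed or discussed. Let $\sigma_N$ be the mean density of levels. Define $\theta_c\in(0,\pi)$ by $\sin(\theta_c/2)=1/(1+\lambda)$, so that $\theta_c$ increases as $\lambda$ decreases, and put
\begin{equation}\label{sigma}
\sigma(\theta)=\frac{N}{2\pi}\,\frac{1+\lambda}{\lambda}\,\sin\frac{\theta_c}{2}\sqrt{\cot^2\frac{\theta_c}{2}-\cot^2\frac{\theta}{2}}
\end{equation}
for $\theta_c\le\theta\le2\pi-\theta_c$, with $\sigma=0$ elsewhere. This is eq.~(19) of \cite{MI}. Fix $0<r<1$, and call the arc $|\cos(\theta/2)|\le r\cos(\theta_c/2)$ the bulk. Write $\epsilon=(\ln N)/N$. Throughout, the constants in $O(\cdot)$, the positive constants $c$, and the meaning of ``large $N$'' depend only on $r$. In particular $\lambda$ may vary with $N$ in any way. We will prove three statements.

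(i) \emph{For large $N$ we have $\sigma_N=\sigma\,[1+O(\epsilon)]$ in the bulk. Moreover $N^{-1}\int_0^{2\pi}|\sigma_N-\sigma|\,d\theta\to0$ as $N\to\infty$, uniformly in $\lambda$.}

(ii) \emph{For $0<\delta<\theta_c$, the mean number of levels within an angle $\theta_c-\delta$ of the point $\theta=0$ is at most $Ne^{-N\delta^2}$.}

(iii) \emph{In the unfolded variable $\xi=\int_0^\theta\sigma$, the $n$-point correlation functions in the bulk are $\det[\hat K(\xi_j,\xi_k)]$, where for large $N$}
\begin{equation}\label{sine}
\hat K(\xi,\eta)=[1+O(\epsilon)]\,\frac{\sin\pi(\xi-\eta)}{\pi(\xi-\eta)}+O(1/N).
\end{equation}
\emph{The number variance of an arc in the bulk, of unfolded length $\ell\ge1$, is}
\begin{equation}\label{var}
\Sigma^2(\ell)=\frac1{\pi^2}\,[\ln(2\pi\ell)+\gamma+1]+O(1/\ell)+O(\epsilon\ell),
\end{equation}
\emph{where $\gamma$ is Euler's constant.}

We begin with the kernel at finite $N$. We use the half angle $t=\theta/2\in(0,\pi)$ and the notation
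\[
a=N/\lambda,\qquad L=N+a,\qquad \omega=\sqrt{L^2-a^2},\qquad g(t)=a\cot t .
\]
Let $H_n$ be the space of real homogeneous polynomials of degree $n$ in $\cos t$ and $\sin t$. The distribution (\ref{model}) is proportional to $\prod_{m<n}\sin^2(t_m-t_n)\prod_m\sin^{2a}t_m$, and $\prod_{m<n}\sin(t_n-t_m)$ is the Vandermonde determinant of the monomials in $H_{N-1}$. By the standard formula for a squared determinant \cite{Mehta}, the correlation functions are $\det[K(t_j,t_k)]$, where $K$ is the kernel of the orthogonal projection of $L^2(0,\pi)$ onto $(\sin t)^aH_{N-1}$. The density $\rho(t)=K(t,t)=2\sigma_N(2t)$ is positive, has integral $N$, and obeys the sum rule
\begin{equation}\label{sumrule}
\rho(t)=\int_0^\pi K(t,s)^2\,ds .
\end{equation}

The Gegenbauer polynomial $C_N^{(a)}(z)$ has degree $N$ and parity $(-1)^N$. It is orthogonal to all polynomials of lower degree for the weight $(1-z^2)^{a-1/2}$ on $(-1,1)$, and its derivative is $2aC_{N-1}^{(a+1)}$. Any nonzero real multiple $y(t)$ of $C_N^{(a)}(\cos t)$ solves $y''+2gy'+\omega^2y=0$ \cite[\S4.7]{Szego}. Hence $u=y\sin^at$ and $v=y'\sin^at$ vanish at $0$ and $\pi$ and satisfy
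\begin{equation}\label{system}
u'=gu+v,\qquad v'=-gv-\omega^2u .
\end{equation}
We claim that for a suitable choice of the multiple,
\begin{equation}\label{kernel}
K(t,s)=\frac{v(t)u(s)-u(t)v(s)}{\sin(s-t)},\qquad \rho=v^2+2guv+\omega^2u^2 .
\end{equation}

To see this, note that $y$ and $y'$ lie in $H_N$, and that both are orthogonal to $H_{N-2}$ for the weight $\sin^{2a}t$. Indeed, take $\cos^jt\,\sin^kt$ with $j+k=N-2$. For even $k$ it is orthogonal to $y$ by the orthogonality of $C_N^{(a)}$, and to $y'$ by the reflection $t\to\pi-t$. For odd $k$ it is orthogonal to $y$ by the reflection, and to $y'$ by the orthogonality of $C_{N-1}^{(a+1)}$. Now an element of $H_n$ that vanishes at $s=t$ is divisible by $\sin(s-t)$. Thus
\[
G(t,s)=\frac{y'(t)y(s)-y(t)y'(s)}{\sin(s-t)}
\]
lies in $H_{N-1}$ as a function of $s$, and every $f\in H_{N-1}$ has the form $f(s)=f(t)\cos^{N-1}(s-t)+\sin(s-t)f_1(s)$ with $f_1\in H_{N-2}$. The second term is orthogonal to $G(t,\cdot)$, so
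\[
\int_0^\pi G(t,s)f(s)\sin^{2a}s\,ds=m(t)f(t)
\]
with $m(t)$ independent of $f$. This says that $(\sin t\sin s)^aG(t,s)=m(t)K(t,s)$. Both kernels are symmetric and $K\ne0$ near the diagonal, so $m$ is constant. It is positive because $G=y'^2+\omega^2y^2>0$ at $t=s=\pi/2$, and we scale $y$ to make $m=1$. This proves the first formula in (\ref{kernel}). The second follows from (\ref{system}) on letting $s\to t$.

We also need two norms. Integrating $(uv)'=v^2-\omega^2u^2$ gives $\int v^2=\omega^2\int u^2$. Since $y'\cot t+Ny$ is a polynomial in $\cos t$ of degree less than $N$, we have $\int guv=-aN\int u^2$. Then $N=\int\rho=2(\omega^2-aN)\int u^2=2NL\int u^2$, so that
\begin{equation}\label{norms}
\int_0^\pi u^2\,dt=\frac1{2L},\qquad \int_0^\pi v^2\,dt=\frac{\omega^2}{2L}.
\end{equation}

We now turn to the density. Put $t_c=\theta_c/2$ and $\kappa=\cos t_c$. Then $\sin t_c=a/L$, $\kappa=\omega/L$, $g(t_c)=\omega$, and
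\begin{equation}\label{scale}
N\le\omega\kappa=L\kappa^2=\omega^2/L\le2N .
\end{equation}
The bulk is the interval $I_r=\{t:|\cos t|\le r\kappa\}$, whose length is at most $\pi r\kappa$. On $I_1=[t_c,\pi-t_c]$ define
\[
p=\sqrt{\omega^2-g^2},\qquad h=g+ip,\qquad \zeta=v+hu .
\]
Eq.~(\ref{sigma}) reads $2\sigma(2t)=p(t)/\pi$, so our aim is to show that $\rho\approx p/\pi$. From (\ref{system}), (\ref{kernel}) and $|h|=\omega$ we get the two exact relations
\begin{equation}\label{zeta}
|\zeta|^2=\rho,\qquad \zeta'=ip\,\zeta+h'u .
\end{equation}
On $I_r$ we have $\sin^2t\ge1-r^2$ and $|g|\le r\omega$. Hence $c\omega\le p\le\omega$ and $|h'|=|g'|\omega/p=O(a)=O(\omega/\kappa)$. Since ${\rm Im}\,\zeta=pu$, we also have $u=O(|\zeta|/\omega)$ and $v=O(|\zeta|)$. It follows that $\zeta'/\zeta=ip+O(1/\kappa)$.

For $t,s\in I_r$ let $x=\int_t^sp$ and $\Delta=|s-t|/\kappa\le\pi$. By (\ref{scale}), $|x|\le2\pi N$ and $\Delta=O(|x|/N)$. Integrating the estimates for $\zeta'/\zeta$ and $h'$ gives
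\begin{equation}\label{slow}
\zeta(s)=\zeta(t)\,[e^{ix}+O(\Delta)],\qquad h(s)=h(t)+O(\omega\Delta).
\end{equation}
The numerator of $K$, multiplied by $p(t)$, is therefore
\[
{\rm Im}\Big\{\overline{\zeta(t)}\,\big[\zeta(s)+(h(t)-h(s))u(s)\big]\Big\}=\rho(t)\,[\sin x+O(\Delta)].
\]
For the denominator, (\ref{slow}) gives $p(s)/p(t)=1+O(\Delta)$. As $|s-t|\le\pi r$, this yields $1/[p(t)\sin(s-t)]=[1+O(\Delta)]/x$. Multiplying, and using $\Delta/|x|=O(1/N)$, we obtain the shape of the kernel:
\begin{equation}\label{shape}
K(t,s)=\rho(t)\left[\frac{\sin x}{x}+O(1/N)\right],\qquad t,s\in I_r .
\end{equation}

The sum rule now determines the height. Take $t\in I_r$, and split the integral (\ref{sumrule}) at the ends of the larger interval $J=I_{(1+r)/2}$, on which the preceding estimates also hold. For $s\notin J$ we have $(1-r)\kappa/2\le|s-t|\le\pi-\arccos r$, so $|\sin(s-t)|\ge c\kappa$. By (\ref{kernel}), (\ref{norms}) and (\ref{scale}), these $s$ contribute
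\begin{equation}\label{tail}
O\left(\frac{v(t)^2+\omega^2u(t)^2}{L\kappa^2}\right)=O\left(\frac{\rho(t)}{N}\right).
\end{equation}
On $J$ we integrate in $x$, with $ds=[1+O(|x|/N)]\,dx/p(t)$. The range of $x$ contains $[-cN,cN]$ and lies in $[-2\pi N,2\pi N]$. By (\ref{shape}) the contribution is
\[
\frac{\rho(t)^2}{p(t)}\int\left[\frac{\sin^2x}{x^2}+O\left(\frac1{N(1+|x|)}\right)\right]dx=\frac{\rho(t)^2}{p(t)}\,[\pi+O(\epsilon)].
\]
Adding the two parts and dividing by $\rho(t)$, we find $1=[\pi+O(\epsilon)]\,\rho/p+O(1/N)$. For large $N$ this means
\begin{equation}\label{height}
\rho(t)=\frac{p(t)}{\pi}\,[1+O(\epsilon)],\qquad t\in I_r ,
\end{equation}
which is the first part of (i).

For the second part, $p$ has the primitive $L\arccos(\kappa^{-1}\cos t)-a\arccos(g/\omega)$, which increases by $\pi(L-a)=\pi N$ across $I_1$. Thus $\sigma$ and $\sigma_N$ have the same mass, and $\int|\sigma_N-\sigma|=2\int(\sigma-\sigma_N)_+$. The set $I_1\setminus I_r$ has length at most $2\kappa\arccos r$, and $p\le\omega$ there. So (\ref{height}) and (\ref{scale}) give
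\[
\frac1N\int_0^{2\pi}|\sigma_N-\sigma|\,d\theta\le O(\epsilon)+\frac8\pi\arccos r .
\]
Letting $N\to\infty$ and then $r\to1$ completes the proof of (i).

We next show that the gap is empty with high probability. On $(0,t_c]$ we have $g\ge\omega$. The function $Z=\omega^2u^2-v^2$ vanishes at $0$, and (\ref{system}) gives
\[
Z'=2g(\omega^2u^2+v^2)+4\omega^2uv\ge2\omega(\omega u+v)^2\ge0,\qquad (uv)'=-Z .
\]
Hence $|v|\le\omega|u|$ and $uv\le0$ on this interval, and consequently
\[
\rho\le\omega^2u^2,\qquad (u^2)'=2gu^2+2uv\ge2(g-\omega)u^2 .
\]
Here $-g'=a/\sin^2t\ge L^2/a\ge4N$, so $g-\omega\ge4N(t_c-t)$. Therefore $u^2e^{4N(t_c-t)^2}$ is nondecreasing, and
\[
u(t)^2\le e^{-N\delta^2}\,u(t+\delta/2)^2,\qquad 0<t\le t_c-\delta/2 .
\]
Both $\rho$ and $u^2$ are symmetric about $\pi/2$. By (\ref{norms}) and (\ref{scale}), the mean number of levels in (ii) is
\[
2\int_0^{t_c-\delta/2}\rho\,dt\le\omega^2e^{-N\delta^2}\int_0^\pi u^2\,dt\le Ne^{-N\delta^2}.
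\]
This proves (ii). The same quantity bounds the probability of finding any level in that arc.

The correlations require no further analysis. If $\xi$ and $\eta$ are the unfolded images of $t$ and $s$, then $x=\pi(\eta-\xi)$ and $\hat K(\xi,\eta)=\pi K(t,s)/\sqrt{p(t)p(s)}$. Substituting (\ref{shape}), (\ref{height}) and $p(t)/p(s)=1+O(|x|/N)$ gives (\ref{sine}). The number variance of an interval $A$ is
\[
\Sigma^2=\int_A\hat K(\xi,\xi)\,d\xi-\int_A\int_A\hat K(\xi,\eta)^2\,d\xi\,d\eta .
\]
Let $A$ lie in the bulk and have length $\ell$, so that $\ell\le N$, and write $S(z)=\sin(\pi z)/(\pi z)$. By (\ref{sine}), $\hat K^2=[1+O(\epsilon)]S(z)^2+O(N^{-1}(1+|z|)^{-1})$ at $z=\xi-\eta$. Hence
\[
\Sigma^2(\ell)=2\ell\int_\ell^\infty S(z)^2\,dz+2\int_0^\ell zS(z)^2\,dz+O(\epsilon\ell),
\]
where we have used $2\int_0^\infty S^2=1$. Up to $O(1/\ell)$, the first term is $1/\pi^2$, and the second, a cosine integral, is $[\ln(2\pi\ell)+\gamma]/\pi^2$. This proves (\ref{var}) and completes (iii).

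We briefly indicate where the linear term of ref.~\cite{MI} comes from. The kernel proposed in its eq.~(22), for $\theta$ near $\pi$, is $C\sin(\pi z/C)/(\pi z)$ with $C<1$. The factor $C$ was introduced there to renormalize the polynomials in the presence of the gap. This kernel equals $1$ on the diagonal, while its square has integral $C$. The deficit $1-C$ in the sum rule is exactly the slope of the linear term in eq.~(23) of that paper. Such a deficit could survive the limit only if part of the integral (\ref{sumrule}) escaped to large distances, and (\ref{shape}) and (\ref{tail}) exclude this. With $C=1$ those two equations agree with (\ref{sine}) and (\ref{var}).

In summary, for the unitary model (\ref{model}) and every $\lambda>0$, the system (\ref{system}) and the sum rule (\ref{sumrule}) yield the density (\ref{sigma}) and a gap of half-width $2\arcsin[1/(1+\lambda)]$. The constraint moves the levels away from $\theta=0$, but their limiting correlations in the bulk remain those of the Wigner ensemble, however $\lambda$ scales with $N$.

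\end{document}
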